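\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\IMSE}{IMSE}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{On the optimal reconstruction of max-stable random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

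\begin{abstract}
We determine how accurately a max-stable random field on $[0,1]^k$ can be reconstructed from its values at $n$ sites. For Brown--Resnick fields of smoothness $\nu$, the smallest integrated mean squared error has the exact order $n^{-\min(2\nu,k+3)/k}$, and conditional simulation attains it. The exponent stops improving at $k+3$, even for the Smith model, because spectral functions can hide between the sites. For linear methods it stops at $3$, and for generalized max-linear models at $2$. The latter are the only deterministic methods whose output is jointly max-stable with the observations.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\citet{fz17} reconstruct a max-stable random field from finitely many of its values by a \emph{generalized max-linear model}, extending the case of an interval treated by \citet{fhz15}. For weights built from a kernel, they prove that the integrated mean squared error tends to zero as the sites become dense. Max-linear predictors are also used by \citet{dr93} and, recently, by \citet{mss26}. The main alternatives are kriging and sampling from the conditional distribution, for which see \citet{ws11}, \citet{de13} and \citet{der13}.

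These papers do not say how small the error can be made, or whether anything is lost by using a max-linear model. We answer both questions, in every dimension, with matching upper and lower bounds.

Put $T=[0,1]^k$. Let $Z=e^W$ be a positive continuous \emph{generator}, so that $E(Z_t)=1$ for $t\in T$ and $E(\sup_TZ)<\infty$. Let $\Pi=\{(\Gamma_j,W_j)\}$ be a Poisson process on $(0,\infty)\times C(T)$ whose intensity is the product of Lebesgue measure and the law of $W$. Define
\[
f_j:=W_j-\log\Gamma_j,\qquad X:=\max_jf_j,\qquad \eta:=-e^{-X}.
\]
Then $\eta$ is a \emph{standard max-stable process}: for $x_1,\dots,x_n\le0$,
\[
P(\eta_{s_1}\le x_1,\dots,\eta_{s_n}\le x_n)=\exp(-\norm{\bm x}_D),\qquad
\norm{\bm x}_D:=E\Big(\max_i\abs{x_i}Z_{s_i}\Big),
\]
see \citet[Chapter 9]{dhf06}. We call the $f_j$ \emph{spectral functions}. The set on which $f_j=X$ is the \emph{cell} of $f_j$, as in \citet{dk18}.

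A \emph{reconstruction} from the sites $s_1,\dots,s_n\in T$ is a process $\hat\eta_t=\Phi(t,\eta_{s_1},\dots,\eta_{s_n})$ with $\Phi$ measurable. Its errors are
\[
\MSE(\hat\eta_t):=E\big((\hat\eta_t-\eta_t)^2\big),\qquad \IMSE(\hat\eta):=\int_T\MSE(\hat\eta_t)\,dt.
\]
Let $e_n$ be the infimum of the IMSE over all choices of $n$ sites and all reconstructions. Let $e_n^{\mathrm{lin}}$ and $e_n^{\max}$ be the infima over all sites and all reconstructions of the respective forms
\[
\hat\eta_t=c_0(t)+\sum_{i=1}^nc_i(t)\eta_{s_i},\qquad\qquad
\hat\eta_t=\max_{i=1,\dots,n}\frac{\eta_{s_i}}{g_i(t)},\quad g_i(t)\ge0.
\]
The generalized max-linear models of \citet{fz17} are of the second form, with continuous weights satisfying $\norm{(g_1(t),\dots,g_n(t))}_D=1$.

The \emph{Brown--Resnick field} \citep{ksh09} has $W_t=G_t-\Var(G_t)/2$, where $G$ is a centered Gaussian field with stationary increments and $G_0=0$. We say that it has \emph{smoothness} $\nu>0$ if
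\[
\Var(G_t)=\int_{\R^k}|e^{i\ip\omega t}-1|^2q(\omega)\,d\omega,
\]
where, for some $c,C>0$,
\[
q(\omega)\ge c(1+\abs\omega)^{-2\nu-k}\quad(\omega\in\R^k),\qquad q(\omega)\le C\abs\omega^{-2\nu-k}\quad(\abs\omega\ge1).
\]
This covers the power variograms $\abs t^{2\nu}$, $0<\nu<1$, and the Mat\'ern variograms of every order $\nu$. The \emph{Smith field} has $G_t=\ip\xi t$ with a nondegenerate Gaussian vector $\xi$. For it we put $\nu=\infty$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$.

\begin{theorem}\label{thm:main}
For a Brown--Resnick field of smoothness $\nu$, and for a Smith field,
\[
e_n^{\max}\asymp n^{-\min(2\nu,2)/k},\qquad
e_n^{\mathrm{lin}}\asymp n^{-\min(2\nu,3)/k},\qquad
e_n\asymp n^{-\min(2\nu,k+3)/k},
\]
except that $e_n^{\max}\asymp n^{-2/k}\log n$ if $\nu=1$.
\end{theorem}

Thus max-linear models are of optimal order exactly when $\nu<1$, and kriging exactly when $\nu\le3/2$. For a smooth field in the plane the three errors are of order $n^{-1}$, $n^{-3/2}$ and $n^{-5/2}$. The upper bounds and the three limiting exponents do not need a Gaussian generator, see Theorems \ref{thm:maxlin}, \ref{thm:lin} and \ref{thm:all}.

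The exponents can be explained in terms of the spacing $\eps=n^{-1/k}$. A max-linear model cannot follow a slope, so it errs by $\eps$ at a typical point. A linear method cannot follow the kinks between cells, so it errs by $\eps$ on a set of volume $\eps$. Finally, no method detects a cell that contains no site. Such a cell appears where $k+2$ spectral functions nearly tie, and this causes an error $\eps$ with probability $\eps^{k+1}$. Most of our work goes into showing that thin cells, the boundary of $T$, and the unknown assignment of sites to cells cause no larger error.

For a Gaussian field of smoothness $\nu$ the optimal order is $n^{-2\nu/k}$ for every $\nu$, and kriging attains it; see \citet{rit00} and \citet{vb11}. For functions of one variable it is known that singularities limit linear approximation \citep{cda97} and nonadaptive sampling \citep{pwz08}, and that isolated kinks can be resolved from grid values \citep{acdd05}. Our Lemma \ref{lem:small} is related to the study of small cells in Poisson hyperplane tessellations by \citet{bon18}, but we need curved cells and do not use his results.

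Throughout, $c$ and $C$ are positive constants that do not depend on $n$, on the sites or on $t$. We write $\abs\cdot$ for the Euclidean norm, $\norm\cdot_\infty$ for the supremum norm on $T$, and $\norm\cdot_p$ for the norm of $L^p(P)$. Given the sites, put
\[
d(t):=\min\big(1/2,\ \dist(t,\{0,s_1,\dots,s_n\})\big).
\]
A comparison of volumes gives
\begin{equation}\label{eq:dist}
\vol\{t\in T:d(t)\ge cn^{-1/k}\}\ge1/2.
\end{equation}
For $1/\eps\in\N$ let $\mathcal G_\eps:=\eps\mathbb Z^k\cap T$. The three minimal errors do not increase with $n$, so it suffices to prove the upper bounds for designs with $O(\eps^{-k})$ sites and small $\eps$.

\section{The spectral functions}

\subsection*{The conditions and some examples}

For $0<\beta\le1$ let $[f]_\beta$ be the H\"older seminorm of $f$ on $T$. For $1<\beta\le2$ put $[f]_\beta:=\norm{\nabla f}_\infty+[\nabla f]_{\beta-1}$. Let $\mathcal P$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$, and put $A_Q(f):=\inf_{\pi\in\mathcal P}\sup_Q\abs{f-\pi}$. We use two conditions.

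\begin{enumerate}
\item[(A)] $E(e^{p\norm W_\infty})<\infty$ for all $p$, and $W_t=\ip\xi t+V_t$, where $\xi$ is a centered nondegenerate Gaussian vector independent of $V$.
\item[(B$_\nu$)] For all $p\ge1$, we have $\norm{[W]_\beta}_p<\infty$ whenever $\beta<\nu$, $\beta\le2$, and $\norm{A_Q(W)}_p\le C_pr^\nu$ for every cube $Q\subset T$ of side $r$.
\end{enumerate}
The exponent $\nu$ in (B$_\nu$) can be lowered if $\mathcal P$ is kept fixed. The Smith field satisfies (A), and (B$_\nu$) for every finite $\nu$.

\begin{exam}\label{ex:br}
A Brown--Resnick field of smoothness $\nu$ satisfies (A) and (B$_\nu$). The verification is standard. The moments of $e^{\norm W_\infty}$ and $[W]_\beta$ are finite by the theorems of Kolmogorov and Fernique, applied to $G$ and its derivatives.

Given $Q$, split the spectral representation of $G$ at $\abs\omega=1/r$. After rescaling $Q$ to the unit cube and dividing by $r^\nu$, the high frequency part has bounded variance, and its increments over a distance $x$ have variance at most $Cx^{\min(\nu,1)}$. Its supremum on $Q$ is therefore $O(r^\nu)$ in every $L^p$. The derivatives of order $m>\nu$ of the low frequency part have variance at most $Cr^{2\nu-2m}$. By Sobolev's inequality and Taylor's formula, this part is within $O(r^\nu)$ of $\mathcal P$ on $Q$, again in every $L^p$. The same splitting of the integral defining $\Var(G_t)$ handles the drift. This gives (B$_\nu$). If $\nu=1$, the gradient of the low frequency part has variance $O(\log(2/r))$, whence
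\begin{equation}\label{eq:osclog}
\norm{\osc_QW}_p\le C_pr\sqrt{\log(2/r)}.
\end{equation}

For $\varphi\in C_c^\infty(\R^k)$ put $N(\varphi):=\int\abs{\hat\varphi(\omega)}^2(1+\abs\omega)^{2\nu+k}d\omega$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
\Big(\sum_la_l\big(\varphi(t_l)-\varphi(0)\big)\Big)^2\le CN(\varphi)\Var\Big(\sum_la_lG_{t_l}\Big).
\]
Hence, if $m\le k$ and $N(\varphi_1),\dots,N(\varphi_m)\le a$, we can realize $W$ as
\begin{equation}\label{eq:split}
W=\sum_{i=1}^m\xi_i\big(\varphi_i-\varphi_i(0)\big)+V,
\end{equation}
where the $\xi_i$ are independent centered normal variables with variance $c/a$, independent of $V$. Taking $\varphi_i(t)=t_i$ on $T$ yields (A).
\end{exam}

\subsection*{Two consequences of the Poisson representation}

All our lower bounds come from realizations with a fixed number of relevant spectral functions.

\begin{lemma}\label{lem:finite}
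Let $m\in\N$, and let $W_1,\dots,W_m$ be independent copies of $W$. For every measurable $F\ge0$,
\[
E(F(X))\ge c_m\,E\int_{\R^m}F\Big(\max_{i\le m}(u_i+W_i)\Big)\prod_{i=1}^m1\{u_i+W_i>0\text{ on }T\}\,e^{-u_i}\,du,
\]
where $c_m:=\exp(-E(\sup_TZ))/m!$.
\end{lemma}

\begin{proof}
The spectral functions with $\sup_Tf_j>0$ form a Poisson process with total intensity $E(\sup_TZ)$. Keep only the event that there are exactly $m$ of them and that all of these are positive on $T$. On this event $X$ is their maximum.
\end{proof}

For the upper bounds assume (A) and (B$_\nu$), and fix $\beta<\nu$, $\beta\le2$. Let $J$ be the set of indices whose cells are not empty, and put
\[
M:=\Big\lceil\norm\eta_\infty+\sum_{j\in J}\big(1+[W_j]_\beta\big)\Big\rceil.
\]
For $t\in T$ let $j_0$ be the almost surely unique index with $f_{j_0}(t)=X_t$. For $j\in J_t:=J\setminus\{j_0\}$ put
\[
\Delta_j:=f_{j_0}(t)-f_j(t)>0,\qquad b_j:=\nabla f_{j_0}(t)-\nabla f_j(t),
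\]
the latter only if $\beta>1$. Then $\abs{b_j}\le M$, and
\begin{equation}\label{eq:gap}
f_j(s)=X_s\quad\Longrightarrow\quad\Delta_j\le M\abs{s-t}^{\min(\beta,1)}.
\end{equation}

\begin{lemma}\label{lem:mecke}
Let $m,p\in\N$, and let $F\ge0$ be measurable.
\begin{enumerate}[(i)]
\item We have $\big\Vert\sum_{j\in J}F(W_j)\big\Vert_p\le C_p\norm{F(W)}_{2p}$. Moreover, $M$ has moments of all orders.
\item If $\beta>1$, then for all $L\in\N$ and $t\in T$,
\[
E\Big(1\{M=L\}\sum F(\Delta_{j_1},b_{j_1},\dots,\Delta_{j_m},b_{j_m})\Big)\le C_{m,p}L^{-p}\int_{((0,\infty)\times\R^k)^m}F,
\]
where the sum runs over distinct $j_1,\dots,j_m\in J_t$. For every $\beta$, the same holds with the variables $b_j$ omitted on both sides.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $H:=\norm\eta_\infty$. It has all moments, since $H\le\Gamma_1e^{\norm{W_1}_\infty}$ for the point with the smallest $\Gamma_j$. If $j\in J$, then $\Gamma_j\le He^{\norm{W_j}_\infty}$. Adding points to $\Pi$ cannot increase $H$, and it cannot bring an old index into $J$. We apply the multivariate Mecke formula \citep[Theorem 4.4]{lp18}.

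(i) Expanding the $p$-th power bounds the $p$-th moment by finitely many terms
\[
E(H^m)\prod_{l=1}^mE\big(F(W)^{p_l}e^{\norm W_\infty}\big),\qquad p_1+\dots+p_m=p.
\]
The Cauchy--Schwarz inequality gives the claim.

(ii) It suffices to bound the expectation with $M^p$ in place of the indicator by $C\int F$. Add points $(\gamma_l,W_l)$, $l=0,\dots,m$, of which the first plays the role of $j_0$. Let $M$ now refer to the process without them. Only $\gamma_l\le Me^{\norm{W_l}_\infty}$ contributes, and the added points increase $M$ by at most $\sum_l(2+[W_l]_\beta)$. For $l\ge1$ substitute
\[
\Delta_l=\log(\gamma_l/\gamma_0)+W_0(t)-W_l(t),\qquad d\gamma_l=\gamma_l\,d\Delta_l,
\]
and then integrate out $\gamma_0$. With $U(W):=e^{\norm W_\infty}(2+[W]_\beta)^p$ we obtain the bound
\[
C\,E(M^{p+m+1})\,E\Big(\prod_{l=0}^mU(W_l)\int F\big((\Delta_l,\nabla W_0(t)-\nabla W_l(t))_{l=1}^m\big)\,d\Delta\Big).
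\]
This proves the version without gradients. By (A), $U(W_l)\le Ce^{C\abs{\xi_l}}U(V_l)$ with $E(U(V_l))<\infty$, and $\nabla W_l(t)=\xi_l+\nabla V_l(t)$. The density of $\xi$, multiplied by $e^{C\abs x}$, is bounded. Integration over $\xi_1,\dots,\xi_m$ completes the proof.
\end{proof}

\section{Generalized max-linear models}

\subsection*{A characterization of the model}

Under a max-linear model, the observations and the reconstructed value form a max-stable vector. We first show that no other deterministic rule has this property. No condition on the generator is needed. The weights in the proof are obtained by residuation, as is usual in max-plus algebra.

\begin{prop}\label{prop:rigid}
Let $\hat\eta_t$ be a measurable function of $\eta_{s_1},\dots,\eta_{s_n}$, and suppose that $(\eta_{s_1},\dots,\eta_{s_n},\hat\eta_t)$ is standard max-stable. Then $\hat\eta_t=\max_i\eta_{s_i}/g_i$ almost surely, for some $g_i\ge0$ with $\norm{(g_1,\dots,g_n)}_D=1$.
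\end{prop}

\begin{proof}
Put $\zeta_i:=-1/\eta_{s_i}$ and $\hat\zeta:=-1/\hat\eta_t=:\Psi(\bm\zeta)$. We can realize $(\bm\zeta,\hat\zeta)$ as the componentwise maximum of the points $(\bm z,\hat z)$ of a Poisson process on $[0,\infty)^{n+1}\setminus\{0\}$ whose intensity $\mu$ is homogeneous of order $-1$. Let $g_i$ be the $\mu$-essential infimum of $\hat z/z_i$ on $\{z_i>0\}$. Then $\hat z\ge\max_ig_iz_i$ almost everywhere.

Take any $(\bm x,y)$ with $y>\max_ig_ix_i$. For $\tau>0$ the cone $\{z_i>0,\ \hat z<(g_i+\tau)z_i\}$ has positive measure. By homogeneity, so has its intersection with $\{x_i<z_i<x_i+\tau\}$. Choosing $\tau$ small, we get $\mu\{z_i>x_i,\ \hat z<y\}>0$ for every $i$. Since $\mu\{\hat z\ge y\}<\infty$, it follows that
\[
P(\zeta_1>x_1,\dots,\zeta_n>x_n,\ \hat\zeta<y)>0.
\]
On this event, adding the point $(\bm x,y)$ changes $\hat\zeta$ but not $\bm\zeta$. By the Mecke formula, however, for $\mu$-almost every added point the relation $\hat\zeta=\Psi(\bm\zeta)$ continues to hold almost surely. Hence $\hat z=\max_ig_iz_i$ almost everywhere, and $\hat\zeta=\max_ig_i\zeta_i$. The standard margin of $\hat\eta_t$ forces the normalization.
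\end{proof}

\subsection*{The smallest mean squared error}

\begin{lemma}\label{lem:slope}
Suppose that $W=\ip\xi\psi+V$, where $\xi$ is a nondegenerate Gaussian vector independent of $V$, and $\psi:T\to\R^k$ is continuous with $\norm\psi_\infty\le a$. If $\abs{\psi(s_i)-\psi(t)}\ge\delta$ for all $i$, where $0<\delta\le1$, then every max-linear reconstruction satisfies $\MSE(\hat\eta_t)\ge c\delta^2$. Here $c$ depends only on $a$ and on the laws of $\xi$ and $W$.
\end{lemma}

\begin{proof}
Choose $R$ with $P(\norm V_\infty\le R)\ge1/2$. Apply Lemma \ref{lem:finite} with $m=1$, and keep only $\norm V_\infty\le R$, $\abs\xi\le2$ and $u-R-2a\in[1,2]$. If $X=u+W$, then $\abs{\eta_t}\ge c$ and $\hat\eta_t=\eta_te^{-H(\xi)}$, where
\[
H(x):=\max_i\big(\ip x{\psi(s_i)-\psi(t)}+V_{s_i}-V_t+\log g_i(t)\big).
\]
It suffices to show that $\abs H\ge\delta/8$ on a subset of $\{\abs x\le2\}$ of volume at least $c$.

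Suppose that $H(0)\ge-\delta/2$, and let $v$ be the slope of a term attaining $H(0)$. Then $H(x)\ge\delta/2$ whenever $\ip xv\ge\abs v$. If $H(0)<-\delta/2$, convexity shows that every $x$ satisfies $H(x)\ge\delta/4$ or $H(x/2)\le-\delta/8$. The claim follows in both cases.
\end{proof}

\begin{theorem}\label{thm:maxlin}
Condition {\rm(A)} implies $e_n^{\max}\ge cn^{-2/k}$. If {\rm(B$_\nu$)} holds as well and $\nu\ne1$, then $e_n^{\max}\le Cn^{-\min(2\nu,2)/k}$. For a Brown--Resnick field of smoothness $1$ we have $e_n^{\max}\asymp n^{-2/k}\log n$. The upper bounds are attained by a generalized max-linear model that interpolates the observations.
\end{theorem}

\begin{proof}
The first bound follows from Lemma \ref{lem:slope} with $\psi(s)=s$, and from \eqref{eq:dist}.

For the upper bounds use the sites $\mathcal G_\eps$ and the weights
\[
\tilde g_i(t):=\prod_{l=1}^k\big(1-\abs{t_l-s_{i,l}}/\eps\big)_+,\qquad g_i(t):=\frac{\tilde g_i(t)}{\norm{(\tilde g_1(t),\dots,\tilde g_n(t))}_D}.
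\]
They are continuous, and $g_i(s_j)=\delta_{ij}$. If $t$ lies in the grid cube $Q$, only the vertices of $Q$ have positive weight, and $1/E(\sup_QZ)\le\max_ig_i(t)\le1$. Therefore
\[
\inf_Q\abs\eta\le\abs{\hat\eta_t}\le E(\sup_QZ)\sup_Q\abs\eta.
\]
Moreover, $E(\sup_QZ)\le1+C\norm{\osc_QW}_2$ and $\osc_Q\eta\le M\sum_{j\in J}\osc_QW_j$. Lemma \ref{lem:mecke} (i) gives $\MSE(\hat\eta_t)\le C\norm{\osc_QW}_8^2$. Now use (B$_\nu$) or \eqref{eq:osclog}.

It remains to prove the lower bound for $\nu=1$. Fix $t$ with $d:=d(t)>0$, and put $\ell:=\lceil\log_2(1/d)\rceil$. Choose $0\le\chi\in C_c^\infty(\R^k)$ with $\chi=1$ on $\{\abs x\le\sqrt k\}$, and put
\[
\psi(s):=\ell^{-1/2}(s-t)\sum_{j=0}^{\ell-1}\chi\big(2^j(s-t)\big).
\]
Then $\norm\psi_\infty\le C$ and $\psi(t)=0$. Treating $\abs{s-t}\le\sqrt d$ and $\abs{s-t}>\sqrt d$ separately, we see that $\abs{\psi(s)}\ge cd\sqrt\ell$ for all $s\in T$ with $\abs{s-t}\ge d$. The components of $\psi$ satisfy
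\[
|\hat\psi_i(\omega)|\le\frac C{\sqrt\ell}\sum_{j<\ell}\frac{2^j}{(2^j+\abs\omega)^{k+2}}\le\frac C{\sqrt\ell}\,\frac{\min(1,2^\ell/\abs\omega)}{(1+\abs\omega)^{k+1}},
\]
so $N(\psi_i)\le C$. By \eqref{eq:split}, Lemma \ref{lem:slope} applies to $\psi-\psi(0)$. It gives $\MSE(\hat\eta_t)\ge cd^2\ell$, and \eqref{eq:dist} completes the proof.
\end{proof}

\section{Linear models}

A linear reconstruction with finite IMSE takes its values in a fixed subspace of $L^2(T)$ of dimension at most $n+1$. We bound the distance of $\eta$ from every such subspace. The idea is to isolate a kink by differentiating with respect to the height of one spectral function.

\begin{lemma}\label{lem:width}
Assume {\rm(A)}. Every subspace $\mathcal V\subset L^2(T)$ of dimension at most $n+1$ satisfies $E(\dist(\eta,\mathcal V)^2)\ge cn^{-3/k}$.
\end{lemma}

\begin{proof}
We work in complex $L^2(T)$, with norm $\norm\cdot$. Let $\mathcal Q$ be the orthogonal projection onto $\mathcal V^\perp$. Choose $R$ so large that the events $\norm V_\infty\le R-\sqrt k$ and $\norm W_\infty\le R/2$ have positive probability. Fix a path $V$ with $\norm V_\infty\le R-\sqrt k$ and a function $g$ with $4R\le g\le6R$. Put
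\[
h_{u,x}(s):=-\exp\big(-\max(u+\ip xs+V_s,\ g(s))\big).
\]
By Lemma \ref{lem:finite} with $m=2$, it suffices to prove, uniformly in $V$ and $g$, that
\begin{equation}\label{eq:kink}
\int_{\abs x\le1}\int_R^{9R}\norm{\mathcal Qh_{u,x}}^2du\,dx\ge cn^{-3/k}.
\end{equation}

For fixed $s$ and $x$, the distribution $(\partial_u^2+\partial_u)h_{u,x}(s)$ is a point mass of size $e^{-g(s)}$ at $u=g(s)-V_s-\ip xs\in[3R,7R]$. Choose $\chi\in C_c^\infty(R,9R)$ with $\chi=1$ on $[3R,7R]$, and put $\chi_\lambda(u):=\chi(u)e^{i\lambda u}$. Then
\[
\Psi_{\lambda,x}(s):=\int h_{u,x}(s)\,(\chi_\lambda''-\chi_\lambda')(u)\,du=e^{-g(s)+i\lambda(g(s)-V_s)}\,e^{-i\lambda\ip xs}.
\]
The function $e^{-i\lambda u}(\chi_\lambda''-\chi_\lambda')(u)$ is a quadratic polynomial in $\lambda$ whose coefficients are bounded functions of $u$ supported in $(R,9R)$. Plancherel's theorem in $u$ therefore gives
\begin{equation}\label{eq:planch}
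\int_1^\infty\lambda^{-4}\norm{\mathcal Q\Psi_{\lambda,x}}^2d\lambda\le C\int_R^{9R}\norm{\mathcal Qh_{u,x}}^2du.
\end{equation}
Plancherel's theorem in $x$ gives $\int_{\R^k}\abs{\ip{\Psi_{\lambda,x}}v}^2dx\le(2\pi/\lambda)^k$ for each unit vector $v\in L^2(T)$. Summing over an orthonormal basis of $\mathcal V$, we obtain
\[
\int_{\abs x\le1}\norm{\mathcal Q\Psi_{\lambda,x}}^2dx\ge e^{-12R}\vol\{\abs x\le1\}-(n+1)(2\pi/\lambda)^k.
\]
The right side is at least $c$ for $\lambda\ge Cn^{1/k}$. Integrating \eqref{eq:planch} over $x$ now proves \eqref{eq:kink}.
\end{proof}

\begin{theorem}\label{thm:lin}
Condition {\rm(A)} implies $e_n^{\mathrm{lin}}\ge cn^{-3/k}$. If {\rm(B$_\nu$)} holds as well, then $e_n^{\mathrm{lin}}\le Cn^{-\min(2\nu,3)/k}$, and this bound is attained on a regular grid.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma \ref{lem:width}. For the upper bound put $m:=\max(\lfloor\nu\rfloor,1)$. Then lower $\nu$ to at most $3/2$, keeping $\mathcal P$, and put $\beta:=2\nu/3$.

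Given $t$, choose a cube $Q\ni t$ of side $m\eps$ with vertices in $\mathcal G_\eps$. Let $\hat\eta_t$ be the value at $t$ of the tensor product Lagrange interpolant of $\eta$ on $Q\cap\mathcal G_\eps$. The interpolation operator has bounded norm and reproduces $\mathcal P$, so
\[
\abs{\hat\eta_t-\eta_t}\le CA_Q(\eta)\le CM^2\eps^\beta.
\]
Let $\mathcal B$ be the event that $Q$ is not contained in the cell of $f_{j_0}$. By \eqref{eq:gap} and Lemma \ref{lem:mecke} (ii), $E(M^4;\mathcal B)\le C\eps^\beta$. Outside $\mathcal B$ we have $\eta=-e^{-f_{j_0}}$ on $Q$. Linearizing the exponential at $f_{j_0}(t)$ then gives
\[
A_Q(\eta)\le MA_Q(W_{j_0})+CM^3\eps^{2\beta}.
\]
By Lemma \ref{lem:mecke} (i), $\MSE(\hat\eta_t)\le C(\eps^{3\beta}+\eps^{2\nu}+\eps^{4\beta})\le C\eps^{2\nu}$.
\end{proof}

\section{Arbitrary reconstructions}

\subsection*{What cannot be observed}

\begin{prop}\label{prop:hidden}
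Let $\hat\eta$ be any reconstruction.
\begin{enumerate}[(i)]
\item If {\rm(A)} holds and $W$ has Lipschitz paths, then $\MSE(\hat\eta_t)\ge c\,d(t)^{k+3}$.
\item For a Brown--Resnick field of smoothness $\nu$, we have $\MSE(\hat\eta_t)\ge c\,d(t)^{2\nu}$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $d:=d(t)$ and assume $d>0$.

(i) We hide one spectral function among $k+1$ others. Let $v_1,\dots,v_{k+1}$ be the vertices of a regular simplex inscribed in the unit sphere, so that $\max_i\ip{v_i}h\ge\abs h/k$ for all $h$. Put $v_0:=0$. Choose $R$ with $P(\norm V_\infty+[V]_1\le R)>0$.

Apply Lemma \ref{lem:finite} with $k+2$ functions $f_i=u_i+\ip{\xi_i}\cdot+V_i$, $i=0,\dots,k+1$. Keep only the event
\[
\norm{V_i}_\infty+[V_i]_1\le R,\qquad\abs{\xi_i-k(2R+3)v_i}\le1,\qquad i=0,\dots,k+1,
\]
whose probability is a positive constant. Use $y_i:=f_i(t)$ as variables of integration in place of the $u_i$, and keep only
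\[
y_1\in[C,C+1],\qquad y_2,\dots,y_{k+1}\in[y_1-d/3,y_1],\qquad y_0\in[y_1,y_1+d/3].
\]
Here $C$ is so large that all $f_i$ are positive. At every site $s$,
\[
\max_{i\ge1}(f_i-f_0)(s)\ge-2d/3+\big((2R+3)-2-2R\big)\abs{s-t}>0.
\]
So $\hat\eta_t$ does not depend on $y_0$, whereas $\eta_t=-e^{-y_0}$. The integral of the squared error over $y_0$ is therefore at least $cd^3$. The variables $y_2,\dots,y_{k+1}$ contribute a factor $(d/3)^k$.

(ii) This is the usual argument with a bump function. Take $\varphi=\varphi_0((\cdot-t)/d)$, where $\varphi_0$ is smooth, is supported in the open unit ball, and has $\varphi_0(0)=1$. Then $N(\varphi)\le Cd^{-2\nu}$, and $\varphi$ vanishes at $0$ and at all sites. By \eqref{eq:split}, $W=\xi_1\varphi+V$, where $\xi_1$ is independent of $V$ and normal with variance $cd^{2\nu}$. Apply Lemma \ref{lem:finite} with $m=1$. Keep only $\abs{\xi_1}\le d^\nu$, $\norm V_\infty\le R$ and $u\in[C,C+1]$, with large constants $R$ and $C$. The observations do not depend on $\xi_1$, whereas $\eta_t=-\exp(-u-V_t-\xi_1)$. Integration over $\xi_1$ gives the claim.
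\end{proof}

\subsection*{The volume of the cell around a point}

In this subsection assume (A) and (B$_\nu$), and let $\beta\in\{3/2,2\}$ with $\beta<\nu$. Let $t$ be uniformly distributed on $T$ and independent of $\Pi$. For $0<r\le1/2$ put
\begin{gather*}
Q_r:=(T-t)\cap[-r,r]^k,\qquad\phi(h):=\min_{j\in J_t}\big(\Delta_j+\ip{b_j}h\big)-M\abs h^\beta,\\
K_r:=\{h\in Q_r:\phi(h)\ge0\},
\end{gather*}
with $\min\emptyset=\infty$. The function $\phi$ is concave and $\phi(0)>0$. Hence $K_r$ is a convex body containing $0$. By Taylor's formula, $t+K_r$ lies in the cell of $f_{j_0}$. The next lemma is the main step of the paper. It shows that $K_r$ is rarely small.

\begin{lemma}\label{lem:small}
For all $a>0$, $0<r\le1/2$ and $p\in\N$,
\[
E\big(M^p;\ \vol K_r\le a^k\big)\le C_p\big((a/r)^p+\sigma\big),\qquad
\sigma:=\begin{cases}a^2,&\beta=3/2,\\ a^{k+1}+a^{2k}r^{2-2k},&\beta=2.\end{cases}
\]
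\end{lemma}

\begin{proof}
For $L\in\N$ put $a_L:=C_0L^2a$, where $C_0$ is a large constant depending only on $k$. By Markov's inequality, the event $\{r\le a_M\}$ contributes at most $C_p(a/r)^p$. It therefore suffices to prove, for every $p$ and every $L$ with $a_L<r$, that
\begin{equation}\label{eq:goal}
P(M=L,\ \vol K_r\le a^k)\le C_pL^{-p}\sigma.
\end{equation}
Since $p$ is arbitrary, fixed powers of $L$ are harmless. In Steps 1 to 3 we argue on the event in \eqref{eq:goal}.

\emph{Step 1: the height of the cell.} Let $w^*=\phi(h^*)$ be the maximum of $\phi$ on $Q_r$. The box $Q_r$ has sides of length at least $r$, and $\phi$ is $CL$-Lipschitz on it. If $w^*>CLa$ with a suitable $C$, then $K_r$ would contain a cube of side larger than $a$. So $w^*\le CLa<r$, and in particular $J_t\ne\emptyset$. Let $w$ be the power of $2$ with $w\le w^*<2w$, and put
\[
\rho:=\min(w^{1/\beta},r),\qquad\delta:=w/\rho,\qquad\theta(x):=\min(1,w/x),\qquad\tau_i:=\min(t_i,1-t_i).
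\]
Note that $w\le\rho\le\sqrt w\le\delta$.

\emph{Step 2: one gradient is confined by the others.} By the minimax theorem there are weights $\lambda_j\ge0$, $j\in J_t$, with sum one, such that $\bar b:=\sum_j\lambda_jb_j$ satisfies
\[
\sum_j\lambda_j\Delta_j+\ip{\bar b}h-L\abs h^\beta\le2w,\qquad h\in Q_r.
\]
Let $\bm e_1,\dots,\bm e_k$ be the unit vectors. Taking $h=0$ and $h=\pm\min(\rho,\tau_i)\bm e_i$, and using $\abs{\bar b}\le L$, we get
\begin{equation}\label{eq:dual}
\lambda_j\le2\theta(\Delta_j),\qquad\abs{\bar b_i}\le3L\max(\delta,\theta(\tau_i)).
\end{equation}
Since $\#J_t\le L$, there is an index $j^*$ with $\lambda_{j^*}\ge1/L$. Consider the three families of vectors
\begin{equation}\label{eq:vectors}
\delta\bm e_i\quad(i\le k),\qquad\theta(\tau_i)\bm e_i\quad(i\le k),\qquad\theta(\Delta_j)b_j\quad(j\in J_t\setminus\{j^*\}).
\end{equation}
Among them choose $v_1,\dots,v_k$ so that $\Lambda:=\abs{\det(v_1,\dots,v_k)}$ is maximal. By Cramer's rule, all the vectors \eqref{eq:vectors} lie in the parallelepiped
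\[
B:=\Big\{\sum_lx_lv_l:\ \abs{x_1},\dots,\abs{x_k}\le1\Big\},
\]
which has volume $2^k\Lambda$. From \eqref{eq:dual} and $\lambda_{j^*}b_{j^*}=\bar b-\sum_{j\ne j^*}\lambda_jb_j$ we obtain
\begin{equation}\label{eq:confine}
\Delta_{j^*}\le2Lw,\qquad b_{j^*}\in CL^2B.
\end{equation}

\emph{Step 3: the determinant is large.} Put $\kappa:=c/L^2$ with a small $c$ depending only on $k$, and let
\[
Y:=\{y:\abs{\ip vy}\le\kappa w\text{ for all }v\in B\}.
\]
This set has volume $(2\kappa w)^k/(k!\Lambda)$. Every $y\in Y$ satisfies
\begin{gather*}
\abs{y_i}\le\kappa\rho,\qquad\abs{y_i}\le\kappa\max(w,\tau_i),\\
\abs{\ip{b_j}y}\le\kappa\max(w,\Delta_j)\quad(j\ne j^*),\qquad\abs{\ip{b_{j^*}}y}\le CL^2\kappa w.
\end{gather*}
Define an inward shift $z$ by $z_i:=\kappa w$ if $t_i\le1/2$, and $z_i:=-\kappa w$ otherwise. Put $x:=2(y+z)$. The first line of bounds shows that $x\in Q_r$. Together with $\abs{b_j}\le L$ and $\rho^\beta\le w$, the bounds also give $\phi(x)\ge-CL^2\kappa w\ge-w$. By concavity, $(h^*+x)/2\in K_r$. So $K_r$ contains a translate of $Y$, and $\vol Y\le a^k$. If $C_0$ is large enough, this implies
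\begin{equation}\label{eq:det}
\Lambda\ge(w/a_L)^k.
\end{equation}

\emph{Step 4: the probability for fixed $w$.} Fix which vectors from the first two families occur among $v_1,\dots,v_k$. The number of possibilities depends only on $k$. Suppose that $m$ of the $v_l$ come from the second or third family, and let $x_1,\dots,x_m$ be the corresponding values of $\tau_i$ or $\Delta_j$. They lie in $[0,\sqrt kL]$ by \eqref{eq:gap}. Hadamard's inequality gives
\[
\Lambda\le\bar\Lambda:=L^k\delta^{k-m}\theta(x_1)\cdots\theta(x_m).
\]

Given $t$, apply Lemma \ref{lem:mecke} (ii) to $j^*$ and the indices chosen from the third family. The set $B$ is a function of $t$ and of the pairs $(\Delta_j,b_j)$ of these chosen indices. So we may first integrate $(\Delta_{j^*},b_{j^*})$ over the set \eqref{eq:confine}, whose volume is at most $CL^{2k+1}w\bar\Lambda$. Next integrate the other $b_j$ over the ball of radius $L$. Finally integrate over $t$; the $\tau_i$ are independent and uniform on $[0,1/2]$. By \eqref{eq:det}, the probability of the present case is at most
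\[
C_pL^{-p}\,w\int_{[0,\sqrt kL]^m}\bar\Lambda\;1\{\bar\Lambda\ge(w/a_L)^k\}\,dx.
\]
We have $\int_0^\infty\theta^2=2w$, so $\int\bar\Lambda^2dx\le CL^{2k}\delta^{2(k-m)}w^m$. Recall that $w\le\delta^2$. By the Cauchy--Schwarz inequality, the probability is at most
\begin{equation}\label{eq:first}
C_pL^{-p}\,w\delta^k.
\end{equation}
If $m\ge1$, we can instead bound the indicator by $(a_L/w)^k\bar\Lambda$. This gives the bound
\begin{equation}\label{eq:second}
C_pL^{-p}\,w\,(a/w)^k\,\delta^{2k-2}w=C_pL^{-p}\,a^kw\,(w/\rho^2)^{k-1}.
\end{equation}

\emph{Step 5: summation over $w$.} If $w\le a_L^\beta$, then $\rho=w^{1/\beta}$. The sum of \eqref{eq:first} over these powers of $2$ is at most $C_pL^{-p}a^{\beta+k(\beta-1)}\le C_pL^{-p}\sigma$.

If $a_L^\beta<w\le CLa$, then $\rho>a_L$. The case $m=0$ is now impossible, because it would give $\Lambda=(w/\rho)^k$, contrary to \eqref{eq:det}. So \eqref{eq:second} applies. For $\beta=3/2$ we use $w/\rho^2\le CL/a$, and the sum is at most $C_pL^{-p}a^2$. For $\beta=2$ we use $w/\rho^2\le1+w/r^2$, and the sum is at most $C_pL^{-p}(a^{k+1}+a^{2k}r^{2-2k})$. This proves \eqref{eq:goal}.
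\end{proof}

\subsection*{The optimal rate of convergence}

Independent uniform sites control polynomials on a convex body, whatever its shape. This remains true if most of the sites are discarded.

\begin{lemma}\label{lem:norming}
Let $m_0\in\N$, let $K\subset T$ be a convex body, and draw $N$ independent uniform points from $T$. With probability at least $1-Ce^{-cN\vol K}$ the following holds. At least one point lies in $K$, and every set $S$ consisting of a fraction at least $1/m_0$ of the points in $K$ satisfies
\[
\sup_K\abs\pi\le C\max_S\abs\pi,\qquad\pi\in\mathcal P.
\]
The constants depend only on $k$, $m_0$ and $\mathcal P$.
\end{lemma}

\begin{proof}
The Remez inequality of \citet{bg73} states that
\[
\sup_K\abs\pi\le(4k\vol K/\vol S')^{\deg\pi}\sup_{S'}\abs\pi
\]
for every measurable $S'\subset K$ of positive volume. Hence there is $\kappa>0$ such that, for all $\pi\in\mathcal P\setminus\{0\}$, the set $\{x\in K:\abs{\pi(x)}\le\kappa\sup_K\abs\pi\}$ has relative volume less than $1/(2m_0)$.

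These sets are defined in $K$ by one polynomial inequality of bounded degree, so they form a class of bounded Vapnik--Chervonenkis dimension. Condition on the number $N'$ of points in $K$. By \citet{vc71}, with probability at least $1-Ce^{-cN'}$ the relative frequencies of all these sets differ from their relative volumes by less than $1/(2m_0)$. In that case none of them contains $S$. Finally, $N'$ is binomial, so $E(e^{-cN'})\le e^{-c'N\vol K}$.
\end{proof}

\begin{theorem}\label{thm:all}
Assume {\rm(A)} and {\rm(B$_\nu$)}. Let the sites be the points of $\mathcal G_\eps$ together with $\eps^{-k}$ uniform points of $T$, independent of each other and of $\eta$. Let $\hat\eta$ be the conditional expectation of $\eta$ given the observations. Then the IMSE, averaged over the sites, is at most $C\eps^{\min(2\nu,k+3)}$. In particular,
\[
e_n\le Cn^{-\min(2\nu,k+3)/k}.
\]
\end{theorem}

\begin{proof}
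The conditional expectation minimizes the MSE. By Theorem \ref{thm:lin}, and after lowering $\nu$ if necessary, we may assume that $3/2<\nu\le(k+3)/2$. Put
\begin{align*}
\beta&:=3/2,&\alpha&:=8,&I&:=\lfloor\tfrac14\log_2(1/\eps)\rfloor&&\text{if }\nu\le2,\\
\beta&:=2,&\alpha&:=2k+2,&I&:=\lfloor\tfrac12\log_2(1/\eps)\rfloor&&\text{if }\nu>2.
\end{align*}
The second case occurs only for $k\ge2$. With $r_i:=2^i\eps$, we have in both cases
\begin{equation}\label{eq:param}
\alpha>2\nu,\qquad r_I\le\sqrt\eps,\qquad\eps^22^{-\alpha I}\le C\eps^{2\nu}.
\end{equation}

\emph{Step 1: a conditional copy.} Given the sites and the observations, let $\Pi'$ be a conditionally independent copy of $\Pi$. Primes will refer to $\Pi'$. Then $\Pi'$ has the law of $\Pi$, and $X'=X$ at all sites. Let $t$ be uniform on $T$ and independent of everything else. By symmetry, the averaged IMSE equals
\[
\tfrac12E\big((\eta_t-\eta_t')^2\big)=E\big((\eta_t-\eta_t')_+^2\big).
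\]
So we only need an upper bound for $X_t-X_t'$.

Put $m_0:=\lceil8\nu\rceil$. Let $\mathcal E$ be the event that $M,M'\le\eps^{-1/2}$ and that at most $m_0$ cells of $\Pi'$ meet $t+Q_{r_I}$. If more than $m_0$ cells meet this set, then by \eqref{eq:gap} there are $m_0$ indices with $\Delta_j'\le CM'r_I$. By Lemma \ref{lem:mecke} (ii) this has probability at most $Cr_I^{m_0}$. Since $M$ has all moments, $P(\mathcal E^c)\le C\eps^{4\nu}$. By the Cauchy--Schwarz inequality, $\mathcal E^c$ contributes at most $C\eps^{2\nu}$.

\emph{Step 2: a crude bound on $\mathcal E$.} Choose an interior point $s$ of $\mathcal G_\eps$ with $\abs{s-t}\le\sqrt k\,\eps$. Let $f'$ be a spectral function of $\Pi'$ with $f'(s)=X_s'=X_s$. Since $X$ is $M$-Lipschitz,
\[
f'(s\pm\eps\bm e_i)\le X'_{s\pm\eps\bm e_i}=X_{s\pm\eps\bm e_i}\le f'(s)+M\eps.
\]
On $\mathcal E$ we have $M'\eps^\beta\le\eps$, so Taylor's formula gives $\abs{\partial_if'(s)}\le M+1$. A second application gives $X_t'\ge f'(t)\ge X_t-CM\eps$. Thus, on $\mathcal E$,
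\begin{equation}\label{eq:crude}
X_t-X_t'\le CM\eps,\qquad(\eta_t-\eta_t')_+\le CM(X_t-X_t')_+.
\end{equation}
It is important that $M'$ does not appear in these bounds.

\emph{Step 3: a precise bound.} For $0\le i\le I$, let $\mathcal S_i$ be the event that the conclusion of Lemma \ref{lem:norming} holds for the random sites and the body $t+K_{r_i}$. Choose a cube $Q\subset T$ of side $2r_i$ that contains $t+Q_{r_i}$, and put
\[
R_i:=\sum_{j\in J}A_Q(W_j)+\sum_{j\in J'}A_Q(W_j').
\]
By (B$_\nu$) and Lemma \ref{lem:mecke} (i), $\norm{R_i}_p\le C_pr_i^\nu$ for all $p$.

Suppose that $\mathcal E\cap\mathcal S_i$ occurs. At each site in $t+K_{r_i}$ we have $f_{j_0}=X=X'$. So some spectral function $f'$ of $\Pi'$ agrees with $f_{j_0}$ on a fraction at least $1/m_0$ of the random sites in this body. On $Q$, the difference $f_{j_0}-f'$ is within $R_i$ of a polynomial $\pi\in\mathcal P$. Then $\abs\pi\le R_i$ at the sites of agreement, and hence $\abs{\pi(t)}\le CR_i$. Consequently,
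\begin{equation}\label{eq:fine}
X_t-X_t'\le f_{j_0}(t)-f'(t)\le CR_i.
\end{equation}

\emph{Step 4: the probability of failure.} Apply Lemma \ref{lem:small} with $p=\alpha$, $r=r_i$ and $a=l\eps$, $l\in\N$. For $i\le I$ we have $\eps\le2^{-4i}$ if $\beta=3/2$, and $\eps\le2^{-2i}$ if $\beta=2$. In both cases we obtain
\[
E\big(M^4;\ \vol K_{r_i}\le(l\eps)^k\big)\le Cl^\alpha2^{-\alpha i}.
\]
The random sites are independent of $(\Pi,t)$, so Lemma \ref{lem:norming} gives
\begin{equation}\label{eq:fail}
E(M^4;\mathcal S_i^c)\le C\sum_{l\ge1}e^{-c(l-1)^k}l^\alpha2^{-\alpha i}\le C2^{-\alpha i}.
\end{equation}

\emph{Step 5: conclusion.} Use \eqref{eq:fine} at the first $i$ for which $\mathcal S_i$ occurs, and use \eqref{eq:crude} if there is none. On $\mathcal E$ this yields
\[
(\eta_t-\eta_t')_+^2\le CM^2\Big(R_0^2+\sum_{i=1}^IR_i^2\,1_{\mathcal S_{i-1}^c}+M^2\eps^2\,1_{\mathcal S_I^c}\Big).
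\]
Choose $\kappa\in(2\nu/\alpha,1)$. By H\"older's inequality, \eqref{eq:fail} and \eqref{eq:param}, the expectation of the right side is at most
\[
C\eps^{2\nu}\sum_{i\ge0}2^{(2\nu-\kappa\alpha)i}+C\eps^22^{-\alpha I}\le C\eps^{2\nu}.
\]
Some realization of the sites is at least as good as the average, which gives the bound on $e_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Example \ref{ex:br}, the upper bounds follow from Theorems \ref{thm:maxlin}, \ref{thm:lin} and \ref{thm:all}. Proposition \ref{prop:hidden} (ii) and \eqref{eq:dist} give the lower bound $cn^{-2\nu/k}$ for all three errors. The lower bounds $cn^{-2/k}$ and $cn^{-3/k}$, and the logarithmic factor, are contained in Theorems \ref{thm:maxlin} and \ref{thm:lin}. The bound $e_n\ge cn^{-(k+3)/k}$ is needed only for $\nu>1$, where it follows from Proposition \ref{prop:hidden} (i) and \eqref{eq:dist}.
\end{proof}

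\begin{rem}
The process $\eta'$ in the proof of Theorem \ref{thm:all} is one draw from the conditional distribution, as computed by \citet{der13}. It interpolates the observations, has the law of $\eta$, and is jointly max-stable with the observations. Its IMSE is exactly twice that of the conditional expectation. So a randomized reconstruction can be max-stable and of optimal order for every $\nu$. By Proposition \ref{prop:rigid} and Theorem \ref{thm:main}, a deterministic one that is jointly max-stable with the observations cannot be of optimal order when $\nu\ge1$.
\end{rem}

\begin{rem}
Our results concern sites chosen before any value is observed, and a known law of $\eta$. For $\nu>3/2$ the proof of Theorem \ref{thm:all} uses the random sites, and we make no claim for the grid alone. We have not determined the asymptotic constants or the rates for sequentially chosen sites.
\end{rem}

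\end{document}
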